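# No Ensemble Size Suffices: Worst-Case Rates of Random Projection as a Regularizer for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of unpenalized learners trained on random projections of the data is a standard way to cope with a singular covariance matrix. For least squares it behaves like ridge regularization. We show that this fails for the hinge loss. Consider $n$ examples in the unit ball, learners with a free intercept, and comparison with affine predictors of norm at most $B$, where $B\ge3$ and $n\ge CB^2\log^3n$. Ridge regularization has excess risk $\mathcal O((B^2/n)^{1/2})$. We construct one distribution on which the Gaussian projection ensemble has excess risk $\Omega((B^2/(n\log n))^{1/4})$, simultaneously for every projection dimension and every ensemble size. The exponent $1/4$ is exact. For polynomially many projections, the lower bound extends to arbitrary data-independent projections, to convex weights chosen by an oracle, and to the classification error of every monotone voting rule. If the compressed weights are subject to a weak norm cap, the exact exponent for Gaussian ensembles of polynomial size and tuned dimension becomes $1/3$.

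*Keywords:* Random projections; ensembles; implicit regularization; hinge loss; lower bounds.

*Mathematics Subject Classification 2020:* 68Q32, 62H30, 60D05

## 1. Introduction

When the sample covariance matrix is singular, a linear learner needs some form of regularization. One option is to penalize the norm of its weights. Another is to project the data onto a few random directions, train without a penalty, and average over many projections. The second option is attractive because the members of the ensemble work in parallel, in low dimension, and see only compressed data.

For quadratic objectives this approach is well understood. If $M$ is the sample covariance and $R_1,\dots,R_m$ are $k\times d$ Gaussian matrices, the averaged least squares or Fisher discriminant weights are obtained by applying

$$\hat{\mathrm{cov}}_k^-(M)=\frac1m\sum_{j=1}^mR_j^T(R_jMR_j^T)^{-1}R_j \tag{1.1}$$

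to a vector computed from the sample. The limit of (1.1) was introduced by Marzetta, Tucci and Simon [14], and it was analysed as a regularizer by Durrant and Kabán [6]. Kabán [9] showed, under conditions on the rank and conditioning of $M$, that $m=\mathcal O(d)$ members suffice to approach this limit. That paper leaves open the best choice of $k$ and the use of non-Gaussian projections.

These questions are parts of a larger one. With the best $k$, the best kind of projection, and as many members as we wish, can random projection replace explicit regularization? We answer it in the worst-case sense for the hinge loss, which is the loss of the support vector machine.

Let $(X,Y)$ take values in $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. For a function $h$, let $F(h)=\mathrm E(1-Yh(X))_+$ be its risk, and let $\hat F(h)$ be its average loss on $n$ independent examples. Let $F_B^*$ be the least risk of an affine function $\langle v,x\rangle+b$ with $\|v\|\le B$. We measure performance by

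$$\mathcal E_B(h)=F([h])-F_B^*,\qquad [h]=\max(-1,\min(1,h)). \tag{1.2}$$

Clipping never increases the hinge loss, so our lower bounds also hold without it. We write $\mathcal P_B$ for the set of distributions for which $F_B^*$ is the least risk of any measurable function.

Given a $k\times d$ matrix $R$, a *member* is a function

$$h_R(x)=\langle w,Rx\rangle+b,\qquad (w,b)\in\mathbb R^k\times\mathbb R\ \text{ minimizing }\hat F. \tag{1.3}$$

Ties may be broken in any way. An *ensemble* is a convex combination $\sum_j\pi_jh_{R_j}$. With the squared loss and equal weights, this construction gives back (1.1).

A Gaussian matrix will always have i.i.d. $\mathcal N(0,1)$ entries. For such a matrix, a *capped member* minimizes $\hat F$ subject to $\|w\|\le1$. This cap is weak. In the usual scaling, with entries of variance $1/k$, it reads $\|w\|\le\sqrt k$, whereas ridge regularization would impose $\|w\|\le B$.

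### 1.1. *Context and Summary of Main Results*

Minimizing $\hat F$ subject to $\|v\|\le B$, which is the constrained form of ridge regularization, gives $\mathrm E\,\mathcal E_B=\mathcal O(B/\sqrt n)$ for $B\ge1$ [3]. On $\mathcal P_B$, the same bound follows for the excess classification error [22].

There is good evidence that projection alone can do as well. For the squared loss, a single projection attains this order up to logarithms [13], and sketched least squares ensembles are asymptotically equivalent to ridge regression [12,16]. Reeve and Kabán [17] proved that compressive ensembles are nearly minimax optimal for classification under a geometric margin condition, and for regression with strongly convex losses under spectral decay. For the hinge loss, random subspace methods that retain an explicit penalty can keep the usual rates [5].

Without a penalty, the standard argument [1,2,10,17] balances an approximation error $B/\sqrt k$ against an estimation error $\sqrt{k/n}$, and gives only $(B^2/n)^{1/4}$. It is natural to suspect that this is loose. The two terms need not be large for the same distribution, $k$ is tuned in practice, and one can also select good projections from a pool before voting [4]. We know of no earlier lower bound that rules out these remedies.

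Our results are as follows. The lower bounds assume $B\ge3$ and that $n/B^2$ exceeds a fixed power of the logarithm appearing in the bound.

- There is a distribution in $\mathcal P_B$ on which the equally weighted Gaussian ensemble has $\mathcal E_B\ge c(B^2/(n\log n))^{1/4}$ for all $k$ and all $m$ at once (Theorem 4.1). The standard bound is therefore tight up to a factor $(\log n)^{1/4}$.
- For any pool of $m$ data-independent projections, there is a distribution in $\mathcal P_B$ on which every ensemble has $\mathcal E_B\ge c(B^2/(n\log(nm)))^{1/4}$. The same bound holds for the excess classification error of every monotone vote (Theorem 4.2).
- One capped member with a suitably chosen $k$ has $\mathcal E_B\le C(B^2/n)^{1/3}\sqrt{\log n}$, for every distribution. Ensembles of $m$ capped members cannot improve on $c(B^2/(n\log(nm)))^{1/3}$ in the worst case (Theorem 5.1).

Thus, up to logarithms and for ensembles of polynomial size, accuracy $\epsilon$ costs $B^2/\epsilon^4$ examples with projection alone and $B^2/\epsilon^3$ with the cap. With ridge regularization, $B^2/\epsilon^2$ suffice.

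The reason is that $k$ does not act as a continuous regularization parameter. On our distribution, a member underfits until $k$ reaches a random threshold. At that very value of $k$ it fits the sample as well as if there were no projection.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 2. Tools

The first three subsections serve the lower bounds. They show that when a certain random linear system is infeasible, this is usually certified by a vector whose mass is evenly spread. The last subsection serves the upper bound for capped members.

Let $d_0=1+J+N$, and denote the standard basis of $\mathbb R^{d_0}$ by $e_0,e_1,\dots,e_J,f_1,\dots,f_N$. In Sections 2.1–2.3 we assume $L\ge\max(3,\log d_0)$ and $1000L\le J\le N$. Put

$$c_0=10^{-4},\qquad \kappa=2500\sqrt L,$$

$$\mathcal C=\{z:\langle z,f_l\rangle\ge0\text{ for all }l\},\qquad \mathcal C^*=\mathrm{cone}(f_1,\dots,f_N).$$

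These two cones are dual to each other.

**Definition 2.1.** A nonzero $z\in\mathbb R^{d_0}$ is *flat* if $\|z\|_\infty\le\frac\kappa N\sum_l|\langle z,f_l\rangle|$.

We shall use the following estimate twice. Let $I$ be a uniformly random subset of $\{1,\dots,N\}$. Given $I$, let $g_I$ be a centred Gaussian vector whose coordinates have variance at most one. Suppose its $f_l$-coordinates are independent standard normal for $l\in I$, and zero otherwise. Then

$$\|g_I\|_\infty\le4\sqrt L\quad\text{and}\quad\sum_l|\langle g_I,f_l\rangle|\ge N/4, \tag{2.1}$$

except with probability at most $2d_0e^{-8L}+e^{-N/100}\le e^{-4L}$. Indeed, the sum has the law of a sum of $N$ positive parts of independent standard normals. This has mean $N/\sqrt{2\pi}$ and is a $\sqrt N$-Lipschitz function of those normals.

### 2.1. *A sign-change device*

The next lemma uses the symmetry argument that underlies Wendel's theorem [21]. Let $H_\emptyset$ be a subspace of $\mathrm{span}(e_0,\dots,e_J)$, and put $H_I=H_\emptyset\oplus\mathrm{span}(f_l:l\in I)$.

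**Lemma 2.1.** *Let $Q$ be a random differentiable function on $H_{\{1,\dots,N\}}$ whose law is invariant under sign changes of the $f_l$-coordinates. Fix $I$, and suppose that $Q$ almost surely has a unique minimizer $z_I$ on $H_I$. Say that $I$ is selected if*

$$\langle z_I,f_l\rangle>0\ \ (l\in I),\qquad\langle\nabla Q(z_I),f_l\rangle>0\ \ (l\notin I).$$

*For every event $\mathcal A$ that is invariant under these sign changes, $\Pr\{\mathcal A,\ I\text{ is selected}\}\le2^{-N}\Pr\{\mathcal A\}$.*

**Proof.** Changing the sign of the $l$-th coordinate reverses the $l$-th inequality and preserves the others. The $2^N$ sign changes therefore map the event in question to disjoint, equally probable subsets of $\mathcal A$. □

### 2.2. *Flat vectors in a random kernel*

The following lemma is related to the Crofton formula for conic curvature measures [18]. We give a direct proof.

**Lemma 2.2.** *Let $R$ be a $k\times d_0$ Gaussian matrix, for any $k$. The probability that $\mathcal C\cap\ker R$ is different from $\{0\}$ and yet contains no flat vector is at most $2e^{-4L}$.*

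**Proof.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^{d_0}$. For $\lambda>0$, let $z^\lambda$ minimize

$$Q(z)=\|z-g\|^2+\lambda\|Rz\|^2$$

over $\mathcal C$. Take $H_\emptyset=\mathrm{span}(e_0,\dots,e_J)$.

For fixed $I$ and $l\notin I$, the derivative $\langle\nabla Q(z_I),f_l\rangle$ is almost surely nonzero, since $\langle g,f_l\rangle$ is independent of $(R,z_I)$. By the optimality conditions, $z^\lambda$ therefore equals $z_I$ for a selected $I$. By rotation invariance, the direction of $z_I$ is that of a standard Gaussian vector $g_I$ in $H_I$. Lemma 2.1 and (2.1) give

$$\Pr\{z^\lambda\text{ is not flat}\}\le\sum_I2^{-N}\Pr\{g_I\text{ is not flat}\}\le e^{-4L}.$$

As $\lambda\to\infty$, $z^\lambda$ converges to the projection $z^\infty$ of $g$ onto $\mathcal C\cap\ker R$. The set of nonzero vectors that are not flat is open. By Fatou's lemma, $z^\infty$ lies in it with probability at most $e^{-4L}$.

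Finally, condition on $R$. If $\mathcal C\cap\ker R$ contains some $z\ne0$, then $z^\infty\ne0$ whenever $\langle g,z\rangle>0$. This has probability $1/2$, which proves the claim. □

The lemma holds for every $k$, including those at which the intersection is about to disappear. This is what will let us exclude even a single good projection dimension.

### 2.3. *Flat vectors close to the kernel*

**Lemma 2.3.** *Let $R$ be a $k\times d_0$ Gaussian matrix. Let $v^\circ\in\mathrm{span}(e_1,\dots,e_J)$ be fixed, with entries in $\{0,-2\}$ of which at least $c_0J$ are nonzero. With probability at least $1-e^{-3L}$, one of the following holds:*

*(i) $R^Tw\in v^\circ+\mathcal C^*$ for some $\|w\|\le1$;*

*(ii) $\|Rz\|\le2J\|z\|_\infty$ for some flat $z\in\mathcal C$.*

**Proof.** If $\mathcal C\cap\ker R\ne\{0\}$, Lemma 2.2 gives (ii) outside an event of probability $2e^{-4L}$. So suppose that $\mathcal C\cap\ker R=\{0\}$ and that (i) fails.

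Strict separation gives $z\in\mathcal C$ with $\|Rz\|<\langle z,v^\circ\rangle$. Put $u=v^\circ/\|v^\circ\|$, and now let $z$ minimize $\|Rz\|$ over $\{z\in\mathcal C:\langle z,u\rangle=1\}$. The minimum is attained, and

$$0<\|Rz\|<\|v^\circ\|=\langle z,v^\circ\rangle\le\min(2\sqrt J,\ 2J\|z\|_\infty).$$

It remains to show that $z$ is flat.

Take $H_\emptyset=\mathrm{span}(e_0,\dots,e_J)\cap u^\perp$ and $Q(z')=\|Ru+Rz'\|^2$. If $I$ indexes the positive $f_l$-coordinates of $z$, then $z-u$ minimizes $Q$ on $H_I$. This minimum is positive, so almost surely $s=\dim H_I<k$ and $z=u+z_I$. Moreover, $I$ is almost surely selected, because for fixed $I$ and $l\notin I$ the column $Rf_l$ is independent of the residual $Ru+Rz_I$.

For fixed $I$ with $s<k$, the vector $z_I$ is the coefficient of a Gaussian least squares problem with an independent Gaussian response. Hence $Q(z_I)\sim\chi^2_{k-s}$. Also, $z_I$ has the multivariate $t$ law of $g_I/\chi$, where $g_I$ is standard Gaussian in $H_I$ and $\chi^2\sim\chi^2_{k-s+1}$ is independent of it.

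Consider the event $\mathcal A_I$ that $Q(z_I)\le4J$ and $u+z_I$ is not flat.

- If $k-s\ge16J$, then $\Pr\{\mathcal A_I\}\le e^{-J}$ by the chi-square tail bound.
- If $k-s<16J$, then $\chi\le6\sqrt J$ except with probability $e^{-J}$. In that case $\|\chi u\|_\infty\le6/\sqrt{c_0}=600$, so $\chi u+g_I$ is flat whenever (2.1) holds.

By Lemma 2.1, the total failure probability is at most

$$2e^{-4L}+\sum_{I:\,\dim H_I<k}2^{-N}\Pr\{\mathcal A_I\}\le3e^{-4L}+e^{-J}\le e^{-3L}.\qquad\square$$

### 2.4. *A specific result from Gaussian comparison theory*

**Theorem 2.1 ([7,19]).** *Let $R\in\mathbb R^{k\times d}$, $g\in\mathbb R^d$ and $g'\in\mathbb R^k$ have independent standard normal entries. Let $\mathcal W,\mathcal Z$ be compact and let $\psi$ be continuous. Define*

$$\Phi=\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \langle w,Rz\rangle+\psi(w,z),$$

$$\phi=\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \|w\|\langle g,z\rangle+\|z\|\langle g',w\rangle+\psi(w,z).$$

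*Then $\Pr\{\Phi<s\}\le2\Pr\{\phi\le s\}$ for all $s$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr\{\Phi>s\}\le2\Pr\{\phi\ge s\}$.*

We need a standard consequence. Closely related statements appear in [8].

**Lemma 2.4.** *For every nonempty closed convex $A\subset\mathbb R^d$,*

$$\Pr\{R^Tw\in A\text{ for some }\|w\|=1\}\le2\Pr\{\mathrm{dist}(g,A)\le\|g'\|\}, \tag{2.2}$$

$$\Pr\{R^Tw\notin A\text{ for all }\|w\|\le1\}\le2\Pr\{\mathrm{dist}(g,A)>\|g'\|\}. \tag{2.3}$$

**Proof.** By intersecting with increasing balls, we may assume that $A$ is compact. Take $\psi(w,z)=-\max_{y\in A}\langle y,z\rangle$ and $s>0$.

For (2.2), let $\mathcal W,\mathcal Z$ be the unit spheres. The event on the left implies $\Phi\le0$, while $\phi\le s$ implies $\mathrm{dist}(g,A)\le\|g'\|+s$.

For (2.3), let them be the unit balls. Then $\Phi=\min_{\|w\|\le1}\mathrm{dist}(R^Tw,A)$. The choice $w=-g'/\|g'\|$ shows that $\phi\le(\mathrm{dist}(g,A)-\|g'\|)_+$.

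In both cases, apply Theorem 2.1 and let $s\downarrow0$. □

## 3. Reductions for the Lower Bounds

Both lower bounds use the same family of distributions. Let $K$ be a sufficiently large absolute constant. Let $B\ge3$ and $L\ge\log n$, and let the integers $J,N$ satisfy

$$KL\le J\le N,\qquad B^2\le N,\qquad KN\log n\le n,\qquad K\sqrt{LNJ/n}\le B. \tag{3.1}$$

These conditions imply those of Section 2. Put

$$\epsilon=\sqrt{J/n},\qquad p=c_0\epsilon/3,\qquad\delta=\frac B{4\sqrt N},\qquad\rho\in\{0,\kappa/N\}.$$

For $K$ large, $\epsilon$ is smaller than any prescribed constant, and

$$\delta\le1,\qquad\rho^2J\le1,\qquad\kappa/N\le\delta/2,\qquad\kappa\epsilon\le\delta/3000. \tag{3.2}$$

The distribution is supported on the following points of the unit ball of $\mathbb R^{d_0}$.

| Input | Probability | $\Pr\{Y=1\mid X\}$ |
|---|---|---|
| the origin | $1/2-p$ | $3/4$ |
| the rare point $x_*=-e_0$ | $p$ | $1/4$ |
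| noisy points $e_i$, $1\le i\le J$ | $1/(4J)$ each | $(1+\epsilon)/2$ |
| clean points $x_l=\frac12\big(f_l-\delta e_0+\rho\sum_{i=1}^Je_i\big)$, $1\le l\le N$ | $1/(4N)$ each | $1$ |

The function $1+\langle2e_0+2\delta\sum_lf_l,\,x\rangle$ equals the Bayes label at every input. Its weight vector has squared norm $4+B^2/4\le B^2$, so the distribution belongs to $\mathcal P_B$. Since the hinge loss is linear on $[-1,1]$, every $h$ satisfies

$$\mathcal E_B(h)\ge\frac p2\big(1+[h](x_*)\big)+\frac\epsilon{4J}\sum_{i=1}^J\big(1-[h](e_i)\big). \tag{3.3}$$

A good predictor must therefore learn the rare point without following the sample at the noisy points. Learning the rare point lowers all the clean margins slightly. We shall see that a projection large enough to repair them is also large enough to fit the noise.

Let $\Delta(h)=\hat F(h)-\min\hat F$, where the minimum is over all functions. The inputs are affinely independent, so an affine function attains it. Let $D_i$ be the number of examples $(e_i,-1)$ minus the number of examples $(e_i,+1)$. The set of misleading indices is $\mathcal M=\{i:D_i\ge\sqrt{n/J}\}$.

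**Lemma 3.1 (Typical samples).** *With probability at least $0.95$, the following hold. First, $|\mathcal M|\ge c_0J$. Second, the constant function $1$ has $\Delta(1)\le5\epsilon$, to which the rare point contributes at most $2p$. Third, for every $h$,*

$$10\Delta(h)\ge|h(0)-1|+p\,|h(x_*)+1|+\frac1J\sum_i(|h(e_i)|-1)_++\frac1N\sum_l(1-h(x_l))_+, \tag{3.4}$$

$$\Delta(h)\ge\frac\epsilon J\sum_{i\in\mathcal M}\big(1+[h](e_i)\big). \tag{3.5}$$

**Proof.** Every input-label pair of positive probability has expected count at least $cK\log n$. By Chernoff's bound, with probability at least $0.99$ all these counts lie between $0.9$ and $1.1$ times their means.

Next condition on the inputs only, and suppose that each $e_i$ occurs between $n/(5J)$ and $n/(3J)$ times. The $D_i$ are then independent. Their means lie in $[-\frac13\sqrt{n/J},0]$ and their variances lie in $[n/(6J),n/(3J)]$. A standard normal exceeds $\frac43\sqrt6$ with probability greater than $5c_0$, so the Berry–Esseen theorem gives $\Pr\{i\in\mathcal M\}\ge2c_0$. Also, $\sum_i(D_i)_+$ has mean at most $\sqrt{nJ}$ and variance at most $n$. By Chebyshev's inequality, with probability at least $0.99$,

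$$|\mathcal M|\ge c_0J,\qquad\sum_i(D_i)_+\le2\sqrt{nJ}.$$

An input seen $n^+$ times with label $+1$ and $n^-$ times with label $-1$ contributes to $n\hat F$ a convex function of the prediction. Its slopes are $-n^+$, $n^--n^+$ and $n^-$, with break points at $-1$ and $1$. The quantity $\Delta$ is the sum of the excesses of these functions over their minima, divided by $n$. Substituting the bounds on the counts gives (3.4), and the definition of $\mathcal M$ gives (3.5). Finally, $\Delta(1)\le\frac2n\sum_i(D_i)_++2p\le5\epsilon$. □

For the rest of this section, fix a typical sample.

**Definition 3.1.** An affine function $h$ is *admissible* if $\Delta(h)\le6\epsilon$. It *overfits* if $\Delta(h)\le3p$, and it *underfits* if $h(x_*)\ge1/2$.

Every member, capped or not, is admissible, because the constant function $1$ is available to it.

**Lemma 3.2 (The two errors do not cancel).** *Let $\bar h=\sum_j\pi_jh_j$ be a convex combination of admissible functions. Suppose that those which neither overfit nor underfit have total weight at most $c_1=c_0/2000$. Then $\mathcal E_B(\bar h)\ge c\epsilon$.*

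**Proof.** Suppose first that the overfitting functions have weight at most $c_1$. By (3.4), every admissible function has $h(x_*)\ge-1-60\epsilon/p\ge-200/c_0$. Hence

$$\bar h(x_*)\ge\tfrac12(1-2c_1)-400c_1/c_0>0,$$

and (3.3) gives $\mathcal E_B(\bar h)\ge p/2$.

Now suppose that they have weight more than $c_1$. By (3.5), each of them satisfies $\sum_{i\in\mathcal M}(1+[h_j](e_i))\le c_0J$, and hence $\sum_i(1-[h_j](e_i))\ge c_0J$. By convexity,

$$[\bar h]\le\sum_j\pi_j\max(h_j,-1)=\sum_j\pi_j\big([h_j]+(h_j-1)_+\big).$$

Together with (3.4), this yields

$$\frac1J\sum_i\big(1-[\bar h](e_i)\big)\ge c_0c_1-60\epsilon\ge c_0c_1/2.$$

The claim follows from (3.3). □

**Lemma 3.3 (A flat vector forces underfitting).** *Let $h(x)=\langle v,x\rangle+b$ be admissible, and let $z\in\mathcal C$ be flat. Suppose that either*

*(a) $\rho=\kappa/N$ and $\langle z,v\rangle=0$, or*

*(b) $\rho=0$, $J\le\epsilon N$ and $\langle z,v\rangle\le2J\|z\|_\infty$.*

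*Then $h$ underfits.*

**Proof.** Write $z=\sum_{i=0}^J\omega_ie_i+\sum_l\mu_lf_l$, scaled so that $\sum_l\mu_l=1$. Then $\mu_l\ge0$ and $\|z\|_\infty\le\kappa/N$. Put $v_i=\langle v,e_i\rangle$. Expanding $\sum_l\mu_lh(x_l)$ gives the identity

$$(\delta+\omega_0)v_0=\langle z,v\rangle+\sum_{i=1}^J(\rho-\omega_i)v_i+2(b-1)+2\sum_l\mu_l\big(1-h(x_l)\big). \tag{3.6}$$

The right hand side of (3.4) is at most $60\epsilon$. So the last two terms of (3.6) sum to at most $240\kappa\epsilon$. To bound the first two, note that $v_i=h(e_i)-b$ for $i\ge1$.

In case (a), we have $0\le\rho-\omega_i\le2\kappa/N$ and $v_i\le(h(e_i)-1)_++|b-1|$. The first two terms therefore sum to at most $120\kappa\epsilon$.

In case (b), we have $\frac1J\sum_{i\ge1}|v_i|\le2+60\epsilon\le3$. They therefore sum to at most $5\kappa J/N\le5\kappa\epsilon$.

In both cases $(\delta+\omega_0)v_0\le360\kappa\epsilon$. By (3.2), $\delta+\omega_0\ge\delta/2$, so $v_0\le720\kappa\epsilon/\delta\le1/4$. Thus $h(x_*)=b-v_0\ge1-60\epsilon-1/4\ge1/2$. □

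## 4. Main Results for Unpenalized Members

For each $j\ge1$, let $R_j^{(k)}$ consist of the first $k$ rows of a Gaussian matrix with $d$ columns and infinitely many rows. These matrices are independent for different $j$.

**Theorem 4.1 (No dimension and no ensemble size suffice).** *Let $B\ge3$, $n\ge CB^2\log^3n$, $n\ge3$ and $d\ge n$. There is a distribution in $\mathcal P_B$ on $\mathbb R^d$ such that, with probability at least $0.9$,*

$$\inf_{k\ge1}\ \inf_{m\ge1}\ \mathcal E_B\Big(\frac1m\sum_{j=1}^mh_{R_j^{(k)}}\Big)\ge c\Big(\frac{B^2}{n\log n}\Big)^{1/4}. \tag{4.1}$$

The next theorem allows any projections and more general aggregation, at the price of a logarithm of the pool size. It covers sparse and Hadamard projections, as well as feature subsampling.

**Theorem 4.2 (Arbitrary data-independent projections).** *Let $B\ge3$, $L=\log(nm)$, $n\ge\max(3,CB^2L^3)$ and $d\ge n$. Let $R_1,\dots,R_m$ be random matrices with $d$ columns, with any numbers of rows and any joint law, drawn independently of the data. There is a distribution in $\mathcal P_B$ for which, with probability at least $0.9$, both of the following hold.*

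*(i) Every ensemble of $h_{R_1},\dots,h_{R_m}$ has $\mathcal E_B\ge c(B^2/(nL))^{1/4}$.*

*(ii) For every coordinatewise non-decreasing $\Psi:\{\pm1\}^m\to\{\pm1\}$, the classification error of $\Psi(\mathrm{sign}\,h_{R_1},\dots,\mathrm{sign}\,h_{R_m})$ exceeds the Bayes error by at least $c(B^2/(nL))^{1/4}$.*

The statements hold for all weights and all $\Psi$ simultaneously. These may therefore be chosen with full knowledge of the sample and of the distribution. Part (ii) includes selection of the best member and weighted voting with a tuned threshold.

For both proofs, we use the distribution of Section 3 with

$$J=N=\Big\lfloor\frac BK\sqrt{n/L}\Big\rfloor,\qquad\rho=\kappa/N. \tag{4.2}$$

The assumption $n\ge CB^2L^3$ ensures (3.1) and gives $\epsilon\ge c(B^2/(nL))^{1/4}$. Call a matrix $R$ with $d_0$ columns *regular* if $\mathcal C\cap\ker R$ either equals $\{0\}$ or contains a flat vector.

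**Lemma 4.1 (Dichotomy).** *For a typical sample and a regular $R$, either $\Delta(h_R)=0$ or $h_R$ underfits.*

**Proof.** The weight vector of $h_R$ lies in the row space $V$ of $R$. If $\mathcal C\cap\ker R$ contains a flat vector, then $h_R$ underfits by Lemma 3.3(a).

Otherwise $\mathcal C\cap\ker R=\{0\}$. The polyhedral cone $V-\mathcal C^*$ then has dual cone $\{0\}$, so it equals $\mathbb R^{d_0}$. Let $\langle\hat v,x\rangle+\hat b$ be an affine function with $\Delta=0$. There is $y\in\mathcal C^*$ with $\hat v+y\in V$. Adding $y$ changes only the predictions at the clean points, and it does not decrease them. Hence $\Delta=0$ is attained with a weight vector in $V$. □

**Proof of Theorem 4.1.** Take $L=\log n$, and place the distribution in the first $d_0\le n$ coordinates of $\mathbb R^d$. Only the first $d_0$ columns of each projection matter. They form a regular matrix almost surely if $k\ge d_0$.

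Call $j$ exceptional if regularity fails for some $k$. By Lemma 2.2 and a union bound, this has probability at most $2n^{-3}$. These events are independent and equally probable. By Doob's maximal inequality for their running averages, the fraction of exceptional indices in $\{1,\dots,m\}$ is at most $c_1$ for all $m$, except with probability $2n^{-3}/c_1$. Lemmas 3.1, 4.1 and 3.2 now give (4.1). □

**Proof of Theorem 4.2.** Let $U$ be an independent, uniformly random $d\times d_0$ matrix with orthonormal columns. Training with $R_j$ on the inputs $UX$ is the same as training with $R_jU$ on $X$.

The kernel of $R_jU$ has a rotation-invariant law. Given its dimension, it is therefore distributed as the kernel of a Gaussian matrix. By Lemma 2.2, all $R_jU$ are regular except with probability $2me^{-4L}$. By Fubini's theorem, the same bound holds for some fixed $U$, and we use this $U$ to embed the distribution in $\mathbb R^d$.

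Part (i) follows from Lemmas 3.1, 4.1 and 3.2.

For (ii), a member with $\Delta=0$ predicts $-1$ at every $e_i$ with $i\in\mathcal M$, by (3.5). An underfitting member predicts $+1$ at $x_*$. Thus every member satisfies

$$\mathrm{sign}\,h(x_*)\ge\mathrm{sign}\,h(e_i)\qquad\text{for all }i\in\mathcal M,$$

and a monotone vote inherits this property. If the vote is $+1$ at $x_*$, its excess error is at least $p/2$. Otherwise it is $-1$ at all these $e_i$, and its excess error is at least $c_0\epsilon/4$. □

The matching upper bound is the standard argument mentioned in Section 1.1. We include it for completeness.

**Proposition 4.1.** *Let $B\ge1$, and let $R$ be Gaussian with $k=\lceil B\sqrt n\rceil$ rows. For every distribution on the unit ball, $\mathrm E\,\mathcal E_B(h_R)\le C(B^2/n)^{1/4}$.*

**Proof.** Let $(v^*,b^*)$ attain $F_B^*$, and put $w=Rv^*/k$. For $\|x\|\le1$, the variable $\langle w,Rx\rangle$ has mean $\langle v^*,x\rangle$ and variance at most $2B^2/k$. Hence $\mathrm E\hat F([h_R])\le\mathrm E\hat F(h_R)\le F_B^*+B\sqrt{2/k}$.

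Clipped affine functions on $\mathbb R^k$ form a bounded VC-subgraph class of dimension $\mathcal O(k)$. The expected uniform deviation between $F$ and $\hat F$ on this class is at most $C\sqrt{k/n}$ [20, Theorems 2.6.7 and 2.14.1]. Adding the two bounds completes the proof. □

**Remark 4.1.** The transition in Lemma 4.1 can be located exactly. Project the columns $Rf_l$ orthogonally to $Re_0,\dots,Re_J$ and apply Wendel's theorem [21]. This gives

$$\Pr\{\mathcal C\cap\ker R=\{0\}\}=\Pr\{\mathrm{Bin}(N-1,\tfrac12)\le k-J-2\}.$$

With the choice (4.2), the jump from underfitting to overfitting therefore occurs near $k=3N/2$.

## 5. Main Result for Capped Members

The jump in Lemma 4.1 relies on there being no bound on the compressed weights. A weak cap softens it enough to improve the exponent, although not enough to reach that of ridge regularization.

**Theorem 5.1 (The cube root rate).**

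*(i) Let $B\ge1$ and $n\ge3$. For every distribution on the unit ball there is $k\le Cn$, depending only on the distribution, $B$ and $n$, for which a single capped member satisfies*

$$\mathcal E_B\le C(B^2/n)^{1/3}\sqrt{\log n}$$

*with probability at least $0.9$.*

*(ii) Let $B\ge3$, $L=\log(nm)$, $n\ge\max(3,CB^2L^5)$ and $d\ge n$. There is a distribution in $\mathcal P_B$ with the following property. Let $R_1,\dots,R_m$ be Gaussian matrices with any fixed numbers of rows, independent of the data but not necessarily of each other. With probability at least $0.9$, every ensemble of the corresponding capped members has*

$$\mathcal E_B\ge c\big(B^2/(nL)\big)^{1/3}.$$

The rate in (i) can be attained without knowing the distribution or $B$. Train one member for each $k\le Cn$ on half of the sample, and compare their clipped losses on the other half. By Hoeffding's inequality, this selection costs $\mathcal O(\sqrt{\log n/n})$.

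**Proof of Theorem 5.1(ii).** Let $\epsilon_0=(B^2/(2K^2nL))^{1/3}$. Use the distribution of Section 3, in the first $d_0$ coordinates, with

$$J=\lfloor\epsilon_0^2n\rfloor,\qquad N=\lceil\epsilon_0n\rceil,\qquad\rho=0.$$

The assumption on $n$ gives (3.1), together with $\epsilon_0/2\le\epsilon\le\epsilon_0$ and $J\le\epsilon N$.

Condition on a typical sample, and put $v^\circ=-2\sum_{i:D_i>0}e_i$. With probability at least $1-me^{-3L}$, the conclusion of Lemma 2.3 holds for every $R_j$. There are two cases.

In case (i) of that lemma, the capped learner may use intercept $1$ and a weight vector in $v^\circ+\mathcal C^*$. This function minimizes the empirical loss at every input except $x_*$, where it takes the value $1$. It has $\Delta\le2p$, so the member overfits.

In case (ii), the weight vector $v=R_j^Tw$ of the member satisfies $\langle z,v\rangle\le\|R_jz\|\le2J\|z\|_\infty$. So the member underfits, by Lemma 3.3(b).

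Lemma 3.2 completes the proof. □

For the upper bound, we choose $k$ just large enough for the compressed class to contain a good predictor. The set of all good compressed predictors is then much thinner than the dimension $k$ suggests.

**Proof of Theorem 5.1(i).** Put $L=\log n$ and $\tau=K_1(B^2/n)^{1/3}\sqrt L$, where $K_1$ is a large absolute constant. The constants $C$ below do not depend on $K_1$. Since $\mathcal E_B\le2$ always, we may assume $\tau\le1$. In particular, $n\ge K_1^3B^2$ is large.

*Step 1: the choice of $k$.* Write $F(v,b)$ for the risk of an affine function, and let $(v^*,b^*)$ attain $F_B^*\le1$. The sets

$$S(\alpha)=\{v:\inf_bF(v,b)\le F_B^*+\alpha\}$$

are closed and convex. With $g$ standard Gaussian in $\mathbb R^d$, define

$$a=\inf_{0<t\le1}\mathrm E\,\mathrm{dist}(g,S(\tau)/t),\qquad k=\big\lceil(a+B+6\sqrt L)^2\big\rceil,\qquad r^2=\sqrt k\,(B+\sqrt L).$$

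For $t=\tau/2$ we have $F(v^*+tg,b^*)\le F_B^*+t\,\mathrm E_X|\langle g,X\rangle|$. By Markov's inequality, $g+v^*/t\in S(\tau)/t$ with probability at least $1/2$. The distance is a 1-Lipschitz function of $g$, so its mean and median differ by at most one. Thus $a\le2B/\tau+1$ and $\sqrt k\le C(B/\tau+\sqrt L)$. It follows that $k\le Cn$ and

$$\frac{r^2L}n\le C\Big(\frac{B^2L^{3/2}}{\tau n}+\frac{BL^2}n\Big)\le\frac{C\tau^2}{K_1^2}. \tag{5.1}$$

Choose $t\le1$ with $\mathrm E\,\mathrm{dist}(g,S(\tau)/t)\le a+1$. Since $\mathrm E\|g'\|\ge\sqrt k-1$, inequality (2.3) and Gaussian concentration show that, with probability at least $0.99$, there is $w_1$ with $\|w_1\|\le1$ and $R^Tw_1\in S(\tau)$.

*Step 2: truncating the intercept.* Call $x$ ordinary if $\|Rx\|\le2\sqrt k$. A fixed $x$ in the unit ball fails to be ordinary with probability at most $e^{-k/2}\le n^{-18}$. By Fubini's theorem and the Cauchy–Schwarz and Markov inequalities, with probability at least $0.99$ all training inputs are ordinary and

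$$\mathrm E_X\big[(1+\|RX\|)^2\,\mathbf 1\{X\text{ is not ordinary}\}\big]\le n^{-2}. \tag{5.2}$$

Let $\Theta=\{(w,b):\|w\|\le1,\ |b|\le1+2\sqrt k\}$. From now on, regard $F$ and $\hat F$ as functions of $\theta=(w,b)$.

At an ordinary input, truncating $b$ to this range preserves the clipped prediction and does not increase the loss. At a cost of $2n^{-2}$ in $\mathcal E_B$, we may therefore assume that the empirical minimizer $\hat\theta$ lies in $\Theta$. Likewise, $w_1$ extends to some $\theta_1\in\Theta$, depending only on $R$, with $F(\theta_1)\le F_B^*+2\tau$.

On $\Theta$, the loss is at most $6\sqrt k$ at ordinary inputs, and at most $2+2\|Rx\|$ elsewhere. By (5.2), every $\theta\in\Theta$ with $F(\theta)\le5$ has a loss whose second moment is at most $C\sqrt k\le Cr^2$. Chebyshev's inequality and (5.1) then give, with probability at least $0.99$,

$$\hat F(\theta_1)\le F_B^*+9\tau/4. \tag{5.3}$$

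*Step 3: a uniform deviation bound.* For $t\in\{1/n^2,2/n^2,\dots,1\}$ and integers $|b_0|\le1+2\sqrt k$, define the cell

$$\Theta_{t,b_0}=\{(w,b)\in\Theta:\ \|w\|=t,\ |b-b_0|\le1,\ F(w,b)\le F_B^*+4\tau\}.$$

There are at most $n^3$ cells, and they depend only on $R$. Let $Z_{t,b_0}$ be the oscillation of $F-\hat F$ on a cell, taken to be zero if the cell is empty.

Let $\sigma_i$ be independent signs, and put $\xi=\frac1n\sum_i\sigma_iX_i$ and $\xi_0=\frac1n\sum_i\sigma_i$. Write $\|\cdot\|_L$ for the $L$-th moment norm, and define

$$W_t=\{R^Tw:\|w\|=t\}\cap S(4\tau).$$

Apply symmetrization and the contraction inequality [11, Lemma 6.3 and Theorem 4.12] conditionally on $R$, and then integrate over $R$. This gives

$$\|Z_{t,b_0}\|_L\le C\Big\|\sup_{v,v'\in W_t}\langle\xi,v-v'\rangle\Big\|_L+C\|\xi_0\|_L\le Cr\sqrt{L/n}.$$

The last step uses Lemma 5.1 below and the independence of $\xi$ and $R$. It also uses the Khintchine–Kahane inequality, which bounds the $L$-th moment norms of $\|\xi\|$ and $\xi_0$ by $C\sqrt{L/n}$. Since $(n^3)^{1/L}=e^3$, all the oscillations are at most $Cr\sqrt{L/n}$ with probability at least $0.99$.

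Now choose one point in each nonempty cell, depending only on $R$. The average of $n$ independent copies of a non-negative variable with second moment $s$ falls below its mean by more than $u$ with probability at most $e^{-nu^2/(2s)}$ [15]. By Step 2 and a union bound, $F-\hat F\le Cr\sqrt{L/n}$ at all the chosen points, with probability at least $0.99$. Combining the two estimates with (5.1), and taking $K_1$ large, we obtain

$$F-\hat F\le C\tau/K_1<\tau/2\quad\text{on every cell.} \tag{5.4}$$

*Step 4: conclusion.* Suppose that $F(\hat\theta)>F_B^*+3\tau$. Then some $\theta=(w,b)$ on the segment from $\theta_1$ to $\hat\theta$ has $F(\theta)=F_B^*+3\tau$. By convexity, $\hat F(\theta)\le\hat F(\theta_1)$. So (5.3) gives $F(\theta)-\hat F(\theta)\ge3\tau/4$.

Move $w$ by at most $n^{-2}$ so that its norm lies on the grid. Both risks change by at most $C\sqrt k/n^2\le\tau/8$. The new point belongs to a cell and violates (5.4). Hence $F(\hat\theta)\le F_B^*+3\tau$, and the member has $\mathcal E_B\le4\tau$. □

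It remains to prove the width estimate used in Step 3.

**Lemma 5.1.** *With the notation of the preceding proof, for every $0<t\le1$ and every fixed unit vector $e$,*

$$\Big\|\sup_{v,v'\in W_t}\langle e,v-v'\rangle\Big\|_L\le Cr,$$

*where the supremum is zero if $W_t$ is empty.*

**Proof.** Put $A=S(4\tau)/t$. If $v\in S(4\tau)$, then $(v+3v^*)/4\in S(\tau)$ by convexity. Therefore $A+3v^*/t\subset S(\tau)/(t/4)$, and the definition of $a$ gives

$$\mathrm E\,\mathrm{dist}(g,A)\ge a-3B/t\ge\sqrt k-D,\qquad D=4B/t+7\sqrt L.$$

Let $y$ be the projection of $g$ onto $A$. The functions $\langle e,y\rangle$, $\mathrm{dist}(g,A)$ and $\|g'\|$ are 1-Lipschitz. So, for $u>0$, except with probability $3e^{-u^2/2}$,

$$\langle e,y-\mathrm Ey\rangle\le u,\qquad\mathrm{dist}(g,A)\ge\sqrt k-D-u,\qquad\|g'\|\le\sqrt k+u.$$

On this event, let $y'\in A$ satisfy $\|y'-g\|\le\|g'\|$. Convexity of $A$ gives

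$$\|y'-y\|^2\le\|g'\|^2-\mathrm{dist}(g,A)^2\le2(\sqrt k+u)(D+2u).$$

Consequently,

$$\langle e,y'-\mathrm Ey\rangle\le s(u):=u+\sqrt{2(\sqrt k+u)(D+2u)}.$$

Apply (2.2) to the deterministic convex set $\{y'\in A:\langle e,y'-\mathrm Ey\rangle\ge s\}$, and let $s\downarrow s(u)$. Repeating the argument with $-e$, we find

$$\Pr\Big\{\sup_{v,v'\in W_t}\langle e,v-v'\rangle>2t\,s(u)\Big\}\le12e^{-u^2/2}.$$

Since $t\le1$ and $k\ge L$, we have $t\,s(u)\le Cr(1+u/\sqrt L)$. Integrating the tail bound proves the lemma. □

## 6. Conclusions and future work

For least squares, a random projection ensemble approaches a good regularized solution, so the remaining question is how many members are needed. For the hinge loss with a free intercept, we have shown that in the worst case no number of equally weighted Gaussian members achieves the rate of ridge regularization, whatever the projection dimension. The exact exponent is $1/4$. For pools of polynomial size, it is unchanged by other data-independent projections or by oracle convex weights. A weak cap on the compressed weights raises it to $1/3$ for Gaussian projections.

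The lower bounds on $\mathcal E_B$ do not depend on exact optimization. Definition 3.1 leaves room for each member to miss its minimal empirical risk by $p$, which is a constant multiple of the stated rate.

Several questions remain. The upper and lower bounds differ by logarithmic factors. Our lower bounds use the free intercept, and they do not cover ensembles with negative weights or projections constructed from the data. Finally, the hard distribution has both a sharp corner in its risk and many clean points lying exactly on the margin. It would be useful to know which smoothness conditions on the loss, or on the distribution of margins, are needed for projection alone to match ridge regularization.
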